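# Replicable Adaptive Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Banihashem et al. (NeurIPS'25) showed that a competitive fixed price cannot be learned replicably when values are unbounded. We ask what an adaptive seller can achieve, and find that the answer depends on which part of the sale has to be replicated. For many i.i.d. buyers and a vanishing replicability parameter $\rho$, the optimal competitive ratio is $1/e\approx0.368$ if two runs must produce the same pricing rule. It is $0.449\ldots$ if they must quote the same prices to the same buyers, and $0.745\ldots$ if they must produce the same winner and payment. We determine the optimal ratio for every $\rho$ in all three cases, and also for non-identical buyers. Our algorithms use a number of samples per buyer that depends on neither the domain nor the number of buyers. Our lower bounds apply to all adaptive pricing rules.

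## 1 Introduction

A decision based on data is easier to trust when someone else can collect new data and reach the same decision. Impagliazzo et al. [ILPS22] (STOC'22) made this a property of algorithms. An algorithm $\mathcal A$ is *$\rho$-replicable* if, for independent samples $S,S'$ from any distribution and a shared random seed $r$,

$$\Pr[\mathcal A(S;r)=\mathcal A(S';r)]\ge 1-\rho. \tag{1}$$

Banihashem et al. [BBE⁺25] (NeurIPS'25) brought this requirement to *prophet inequalities*. Here $N$ buyers with independent values $X_1,\dots,X_N$ arrive in order, and a seller with one item wants the winner's expected value to be a large fraction of $\mathbb E[\max_t X_t]$. On a finite domain $\mathcal X$, they learn a $(1/2-\epsilon)$-competitive fixed price replicably from $\mathrm{poly}(\log^*|\mathcal X|)$ samples. They also show that the number of samples must grow with $\log^*|\mathcal X|$, even for i.i.d. buyers. On unbounded domains this leaves only a loophole that they point out: a seller who ignores replicability with probability $\rho$ gets ratio $\rho/2$ in expectation.

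Their impossibility result concerns a fixed price. A seller who observes the values of earlier buyers can run the secretary rule, which uses no samples and is $1/e$-competitive for i.i.d. buyers. This raises our question: *are samples of any use to an adaptive seller who must be replicable?*

For an adaptive seller, the output in (1) has three natural meanings. Suppose an auditor retrains the algorithm on fresh samples and replays the same buyers. She may compare:

- the **rule**, which is the whole map from histories to prices;
- the **quotes**, which are the prices actually offered;
- the **sale**, which is the winner and the payment.

We find the optimal competitive ratio under each audit.

### 1.1 Our contribution

Let $\Gamma\approx0.745$ be the optimal i.i.d. prophet constant for a known distribution. Define $b\approx1.3450$ and $c\approx0.4492$ by

$$\int_0^b\frac{1-e^{-z}}{z}\,dz=1,\qquad c=e^{-b}+(e^b-1-b)\int_b^\infty\frac{e^{-z}}z\,dz. \tag{2}$$

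To each setting we assign a number $s$.

| Audit | i.i.d. buyers | General independent buyers |
|---|---|---|
| Rule | $s=1/e$ | $s=1/N$ |
| Quotes | $s=c$ | $s=1/N$ |
| Sale | $s=1$ | $s=1$ |

The *optimal ratio* is the supremum of the competitive ratio over all $\rho$-replicable algorithms that use finitely many samples, with values in $\mathbb R^{\ge0}$.

**Theorem 1.** *For i.i.d. buyers, each audit and each $\rho\in(0,1]$, the optimal ratio tends to $\min\{\Gamma,\ s+(1-s)\rho\}$ as $N\to\infty$.*

**Theorem 2.** *For $N\ge2$ independent buyers, each audit and each $\rho\in(0,1]$, the optimal ratio is $\min\{1/2,\ s+(1-s)\rho\}$.*

Consider i.i.d. buyers and small $\rho$. Under the rule audit, no number of samples improves on the secretary rule. Under the quote audit, samples help, but only up to $c$. Under the sale audit, replicability costs nothing in the ratio, although the payment must be reproduced exactly. Theorem 2 also measures the loophole above: for large $N$ it is worth $\min\{\rho,1/2\}$ rather than $\rho/2$.

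Both theorems follow from the next two results and the classical limits $\Gamma$ and $1/2$.

**Theorem 3.** *For every $\epsilon>0$, the ratios in Theorems 1 and 2 are achieved up to an additive $\epsilon$ with $\mathrm{poly}(\epsilon^{-1},\rho^{-1})$ samples per buyer. The i.i.d. quote case assumes $N\ge C/\epsilon$ for an absolute constant $C$. The other cases hold for every $N$.*

The idea is to round values to a geometric grid. Grid points of large probability can be found replicably. The remaining points that matter for pricing contribute almost nothing, except in the extreme upper tail. A price in that tail is not replicable, but it is rarely paid.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $\epsilon\in(0,1)$ and $\log^*m\ge5nN+\log^*(1/\epsilon)+C$. Suppose that, on instances supported on $[m]$, an algorithm with $n$ samples per buyer is $\alpha$-competitive and $\rho$-replicable under the rule or quote audit. Then $\alpha\le s+(1-s)\rho+\epsilon$ for general buyers, and*

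$$\alpha\le s+(1-s)\rho+\frac{2+\ln N}{N}+\epsilon$$

*for i.i.d. buyers.*

The lower bound of [BBE⁺25] reads a price as a solution to the interior point problem. An adaptive rule need not contain such a point, so we argue directly. On a Ramsey subset of the domain, a replicable quote must either reject every value or accept every new record. The seller's only real choice is *when* to offer the item. Under the quote audit she can base this choice on the quantile of the best value so far. Under the rule audit we show that she can only use relative ranks.

The algorithm that attains $c$ follows this description. It takes its price from an earlier buyer and uses samples only for timing.

**Theorem 5.** *Let $\epsilon,\rho\in(0,1]$. For $N\ge12/\epsilon$ i.i.d. buyers, there is a $(c-\epsilon)$-competitive algorithm that is $\rho$-replicable under the quote audit and uses $O(\epsilon^{-3}\min\{\epsilon,\rho\}^{-2})$ samples per buyer.*

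The number $c$ itself is not new. It is the limiting value of the full-information duration problem with recall, introduced by Ferguson, Hardwick and Tamaki [FHT92]. We derive the facts about it that we need.

**Map of the paper.** Section 2 gives the definitions. Sections 3, 4 and 5 prove Theorems 3, 4 and 5. The appendix discusses further related work and contains the deferred proofs.

## 2 Preliminaries

**Notation and setting.** Write $[m]=\{1,\dots,m\}$ and $x_{<t}=(x_1,\dots,x_{t-1})$. The values $X_t\sim D_t$ are independent and nonnegative, and $\mathrm{OPT}=\mathbb E[\max_tX_t]<\infty$. A value is a *record* if it exceeds all earlier values.

A *quote* is a price $\tau\in[0,\infty]$ together with a tie bit. Values above $\tau$ accept, values below $\tau$ reject, and the bit decides equality. A *rule* $\pi$ assigns a quote $\pi(x_{<t})$ to every history. The first buyer who accepts wins and pays the price, and no further quotes are made.

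An algorithm receives a sample $S$, consisting of $n$ draws from each $D_t$, and a seed $r$. It outputs a rule $\pi_{S,r}$. Any coins used during the sale are part of $r$. The algorithm is *$\alpha$-competitive* if on every instance the winner's expected value is at least $\alpha\,\mathrm{OPT}$. The expectation is over $S$, $r$ and $X$, and no sale counts as zero.

**Definition 1 (Audits).** *Draw $S,S',r,X$ independently, and run both $\pi_{S,r}$ and $\pi_{S',r}$ on $X$. The rule audit passes if the two rules are equal. The quote audit passes if the two runs make the same quotes. The sale audit passes if they have the same winner and payment, or neither sells. An algorithm is $\rho$-replicable under an audit if it passes with probability at least $1-\rho$ on every instance.*

Passing each audit implies passing the next.

**Known results.** Even with known distributions, the best ratio is $1/2$ for $N\ge2$ general buyers [KS77], and it tends to $\Gamma$ for i.i.d. buyers [HK82, Ker86]. We use two more results.

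**Fact 2** ([CFH⁺17]; see [RWW19, Section 4.1]). *For every $N$ there are $q_1,\dots,q_N\in[0,1]$ with the following property. If $U_1,\dots,U_N$ are i.i.d. uniform and $X_t$ is a fixed nonnegative nondecreasing function of $U_t$, then selling to the first $t$ with $U_t\ge1-q_t$ is $\Gamma$-competitive.*

**Fact 3** ([ER52]; stated in this form in [ALMM19]). *Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{k+1}(x)=2^{\mathrm{twr}_k(x)}$, and let $h>k\ge2$. Color the $k$-subsets of a set of size at least $\mathrm{twr}_k(3hQ\log Q)$ with $Q\ge2$ colors. Then some $h$-subset has all its $k$-subsets of one color.*

## 3 Replicable Adaptive Pricing Upper Bound

In this section we prove Theorem 3 with error $O(\epsilon)$, which suffices after rescaling. Assume $\epsilon\le1/10$ and set

$$\delta=\min\{\epsilon^2,\rho\}/8,\qquad\eta=\delta/4,\qquad\nu=\epsilon^4\eta\delta/8.$$

Let $\alpha^*=\Gamma$ for i.i.d. buyers and $\alpha^*=1/2$ for general buyers.

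Let $V_t$ be $X_t$ rounded down to an integer power of $1+\epsilon$, with $0$ rounded to $0$. Draw independent tags $\xi_t\in\{0,1,\dots\}$ from the seed, with $\Pr[\xi_t\ge i]=(1-\eta)^i$. Order the pairs $Z_t=(V_t,\xi_t)$ lexicographically.

A *threshold* is a pair $\theta=(v,i)$ of this form, and we write $v(\theta)=v$. The condition $Z_t\ge\theta$ is implemented by a quote. The price is $v$ if $\xi_t\ge i$ and $(1+\epsilon)v$ otherwise. Ties are accepted unless $v=0$ and $\xi_t<i$.

Put $Z=\max_tZ_t$, $V=\max_tV_t$ and $W=\mathbb E[V]\ge\mathrm{OPT}/(1+\epsilon)$. Define $F(\theta)=\Pr[Z<\theta]$ and $\mu(\theta)=\sum_t\Pr[Z_t=\theta]$. Then

$$F(\theta)\mu(\theta)\le\Pr[Z=\theta]\le\min\{\mu(\theta),\eta\}. \tag{3}$$

The left inequality counts the outcomes in which one $Z_t$ equals $\theta$ and the others are smaller. The bound $\eta$ holds because a tag that is at least $i$ equals $i$ with probability $\eta$.

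The intervals $[F(\theta),F(\theta)+\Pr[Z=\theta])$ cover $[0,1]$ up to a null set. So for every $a\in[\epsilon,1-\epsilon]$ we can fix a threshold $\theta^*(a)$ with $a-2\eta\le F(\theta^*(a))\le a$.

The next two lemmas use standard techniques and are proved in Appendix B.

**Lemma 4.** *In each of the two settings there are targets $a_1,\dots,a_N\in[\epsilon,1-\epsilon]$, depending only on $N$ and $\epsilon$, with the following property. If $F(\theta_t)\in[a_t-\epsilon^2,a_t]$ for all $t$, and equal targets get equal thresholds, then the winner's expected rounded value is at least $(\alpha^*-O(\epsilon))W$.*

**Lemma 5.** *From $\mathrm{poly}(\epsilon^{-1},\rho^{-1})$ samples per buyer one can compute a finite set of thresholds called anchors, a nondecreasing function $\tilde F$ on the anchors, and a tail threshold $\theta_\infty$. With probability at least $1-\delta$, independently of $Z_1,\dots,Z_N$, the following hold.*

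1. *The anchors and $\tilde F$ equal ones determined by the instance and the seed alone.*
2. *Every $\theta$ with $\Pr[Z=\theta]\ge\nu$ is an anchor, and $|\tilde F-F|\le\eta$ on the anchors.*
3. *$1-4\delta\le F(\theta_\infty)\le1-2\delta$.*

We condition on this event when bounding the ratio, which costs a factor $1-\delta$. Let $\Lambda$ be the set of non-anchors $\theta$ with $\epsilon/2\le F(\theta)\le1-\delta/2$. This set may carry most of the probability, but it carries little value.

**Lemma 6.** $\sum_{\theta\in\Lambda}v(\theta)\mu(\theta)\le\epsilon^2W$.

*Proof.* By (3), every $\theta\in\Lambda$ has $\mu(\theta)\le2\nu/\epsilon$. Since $\mu(v,i)=(1-\eta)^i\mu(v,0)$, the points of $\Lambda$ with a given $v$ have total $\mu$ at most $2\nu/(\epsilon\eta)$. By Markov's inequality, $v(\theta)\le2W/\delta$ on $\Lambda$. The powers of $1+\epsilon$ up to this bound sum to at most $4W/(\epsilon\delta)$. The product of the two estimates is $\epsilon^2W$. $\square$

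For a target $a$, let $\theta(a)$ be the lowest anchor with $a-3\eta\le\tilde F\le1-\delta$. If there is none, let $\theta(a)=\theta_\infty$. In both cases $a-4\eta\le F(\theta(a))\le1-\delta/2$.

An anchor in $[\theta^*(a),\theta(a))$ would satisfy both constraints on $\tilde F$, contradicting the choice of $\theta(a)$. Hence

$$[\theta^*(a),\theta(a))\subseteq\Lambda. \tag{4}$$

*Proof of Theorem 3 for the sale audit.* Use the threshold $\theta_t=\theta(a_t)$ for buyer $t$. The winner's expected rounded value is

$$\sum_t\Big(\prod_{j<t}\Pr[Z_j<\theta_j]\Big)\,\mathbb E[V_t;\,Z_t\ge\theta_t].$$

The thresholds $\min\{\theta^*(a_t),\theta_t\}$ satisfy Lemma 4. Raising them to $\theta_t$ can only increase the products. By (4), it decreases the $t$-th expectation by at most $\mathbb E[V_t;Z_t\in\Lambda]$. These losses sum to at most $\epsilon^2W$ by Lemma 6. So the ratio is at least $\alpha^*-O(\epsilon)$.

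With probability at least $1-2\delta$, Lemma 5 succeeds in both runs. The quotes then agree, except in rounds where each run uses its own tail threshold. With probability at least $1-4\delta$, the maximum $Z$ is below both tail thresholds, and all such quotes are rejected. The audit therefore fails with probability at most $6\delta\le\rho$. $\square$

The other two audits can see the tail threshold. The next lemma shows that whenever this threshold might be needed, it is almost as good as the prophet.

**Lemma 7.** *If no anchor has $1-\epsilon-3\eta\le\tilde F\le1-\delta$, then using $\theta_\infty$ for every buyer earns at least $(1-O(\epsilon))W$.*

*Proof.* Let $\theta^*=\theta^*(1-\epsilon)$. The event $\theta^*\le Z<\theta_\infty$ has probability at least $\epsilon-4\delta\ge\epsilon/2$. By (3), (4) and Lemma 6, it contributes at most $\epsilon^2W$ to $\mathbb E[V]$. Hence $v(\theta^*)\le2\epsilon W$, and so $\mathbb E[V;Z\ge\theta_\infty]\ge(1-3\epsilon)W$. The threshold $\theta_\infty$ earns at least

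$$F(\theta_\infty)\sum_t\mathbb E[V_t;Z_t\ge\theta_\infty]\ge(1-4\delta)(1-3\epsilon)W.\qquad\square$$

*Proof of Theorem 3 for the rule and quote audits.* In each setting there is an $(s-\epsilon)$-competitive algorithm $\mathcal B$ that is $\delta$-replicable.

- For general buyers, $\mathcal B$ gives the item to a uniformly random buyer.
- For i.i.d. buyers and the rule audit, $\mathcal B$ is the secretary rule with random tie-breaking. It selects the maximum with probability at least $1/e$, independently of the maximum's value.
- For i.i.d. buyers and the quote audit, $\mathcal B$ is given by Theorem 5.

If some anchor has $1-\epsilon-3\eta\le\tilde F\le1-\delta$, we use the thresholds $\theta(a_t)$. They are all anchors, and the ratio is at least $\alpha^*-O(\epsilon)$.

Otherwise we toss a coin from the seed. With probability $(\rho-\epsilon)^+$ we use $\theta_\infty$ for everyone, and with the remaining probability we run $\mathcal B$ on fresh samples. By Lemma 7 the ratio is at least $s+(1-s)\rho-O(\epsilon)$.

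The audit can fail only if Lemma 5 fails in one of the runs, the coin selects $\theta_\infty$, or $\mathcal B$ fails its audit. This has probability at most $3\delta+(\rho-\epsilon)^+\le\rho$. $\square$

## 4 Replicable Adaptive Pricing Lower Bound

In this section we prove Theorem 4, again with error $O(\epsilon)$. The proof has three steps.

1. We add a rare and very large value to the instance. The ratio is then bounded by the fraction of rounds in which that value could buy (Lemma 11).
2. We show that, in such a round, a replicated quote is accepted by any record (Lemma 12). This turns the sale into the game defined below.
3. We show that a replicated rule plays this game as if it saw only relative ranks (Lemma 13).

Lemmas 9, 10 and 13 are proved in Appendix C.

**Definition 8 (Record game).** *A player observes $N$ i.i.d. uniform values. Before round $t$ she chooses $A_t\in\{0,1\}$, using the past and independent randomness. If $A_t=1$ she scores a point, and if in addition the $t$-th value is a record, the game ends. Her score is $\sum_tG_t$, where*

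$$G_t=A_t\prod_{j<t}\big(1-A_j\mathbb 1\{\text{value } j\text{ is a record}\}\big). \tag{5}$$

**Lemma 9.** *The optimal expected score $d_N$ satisfies $cN-1\le d_N\le cN+1+\ln N$.*

For a rule $\pi$ and a value $y$, let $G_t(\pi,x_{<t},y)$ be given by (5) with $A_j=\mathbb 1\{y\text{ accepts }\pi(x_{<j})\}$. Fix an algorithm and define

$$f_t(S,x_{<t},y)=\Pr_r[y\text{ accepts }\pi_{S,r}(x_{<t})],$$

$$g_t(S,S',x_{<t},y)=\Pr_r[\pi_{S,r}=\pi_{S',r}\text{ and }G_t(\pi_{S,r},x_{<t},y)=1].$$

In this section set $k=2nN+N+1$, $\eta=\epsilon/k^5$, $H=\lceil\eta^{-2}\rceil$ and $M=N2^{H+4}$.

**Lemma 10.** *There is a set $Y=Y_0\cup\{y^*\}\subseteq[m]$ with $|Y_0|=M$ and $y^*\ge\eta^{-2}\max Y_0$ that has the following property. On two tuples of distinct elements of $Y$ with the same order type, each $f_t$ and each $g_t$ differs by at most $\eta$.*

We now define the *base instance*. For i.i.d. buyers, each $D_t$ is uniform on $Y_0$. For general buyers, we cut $Y_0$ into $N$ consecutive blocks of equal size and let $D_t$ be uniform on the $t$-th block.

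A quote is *live* if $y^*$ accepts it. Let $L$ be the number of live quotes that the first run makes on the base instance. Abbreviate $G_t=G_t(\pi_{S,r},X_{<t},y^*)$.

**Lemma 11.** $\alpha\le\mathbb E[L]/N+O(\epsilon)$.

*Proof.* Perturb the base instance by replacing every draw with $y^*$ with probability $\eta$. Then $\mathrm{OPT}\ge y^*N\eta(1-N\eta)$.

Whether a live quote is made in round $t$ depends on fewer than $k$ draws. So the perturbation changes its probability by at most $k\eta$. The winner therefore has value $y^*$ with probability at most $\eta(\mathbb E[L]+Nk\eta)$. Any other winner has value at most $\eta^2y^*$. Dividing by OPT gives the claim. $\square$

From now on all probabilities refer to the base instance.

**Lemma 12.** *There is an event $\mathcal E$ of probability at least $1-2\epsilon$ on which all draws are distinct and the following holds for every $t$. If $\pi_{S,r}(X_{<t})=\pi_{S',r}(X_{<t})$, this quote is live, and $X_t$ is a record, then $X_t$ accepts it.*

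*Proof.* Except with probability $3k^2N/M\le\epsilon$, no two of the draws in $S,S',X$ are equal or consecutive in $Y$. Condition on such draws.

Removing $S$ and $X_{<t}$ from $Y$ leaves at most $k$ blocks of consecutive elements, which we call gaps. Let $y\le y'$ be the endpoints of a gap. The quote $\pi_{S,r}(X_{<t})$ is rejected by $y$ and accepted by $y'$ with probability

$$f_t(S,X_{<t},y')-f_t(S,X_{<t},y)\le\eta.$$

The same holds for $S'$. So, except with probability $2Nk\eta\le\epsilon$, no quote of either rule splits one of its own gaps. These two conditions define $\mathcal E$.

Suppose that on $\mathcal E$ a record $X_t$ rejects a common live quote. Then there are consecutive elements $y<y'$ of $Y$, with $y\ge X_t$, such that $y$ rejects and $y'$ accepts. Neither belongs to $X_{<t}$. Since they do not lie in one gap, one of them belongs to $S$. For the same reason one of them belongs to $S'$. This contradicts the spacing of the draws. $\square$

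**Lemma 13.** *For i.i.d. buyers, let $\mathrm{Eq}=\mathbb 1\{\pi_{S,r}=\pi_{S',r}\}$ and $p_t=\mathbb E[\mathrm{Eq}\cdot G_t]$. Then*

$$\mathbb E[\mathrm{Eq}\cdot G_t\cdot\mathbb 1\{X_t\text{ is a record}\}]\ge p_t/t-O(\epsilon/N).$$

*Proof of Theorem 4.* By Lemma 11 it suffices to bound $\mathbb E[L]$.

Let $\sigma$ be the number of rounds completed before the runs first make different quotes, with $\sigma=N$ if they never do. Under either audit, $\Pr[\sigma<N]\le\rho$. Let $L_\sigma$ count the live quotes made in the first $\sigma$ rounds, so that $L\le L_\sigma+N-\sigma$.

On $\mathcal E$, Lemma 12 gives $L_\sigma\le\sum_{t\le\sigma}G_t$. It also shows that if $\sigma<N$, then none of the first $\sigma$ rounds had both a live quote and a record.

**General buyers.** Every $X_t$ is a record, so $\sum_tG_t\le1$. Hence $\mathbb E[L]\le1+(N-1)\rho+2\epsilon N$.

**I.i.d. buyers, quote audit.** Consider the following player of the record game. She draws $S,S',r$ herself and converts each uniform value $U_t$ into the $\lceil MU_t\rceil$-th element $X_t$ of $Y_0$. On $\mathcal E$ the two sequences have the same records.

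For $t\le\sigma$ she sets $A_t=1$ exactly when $\pi_{S,r}(X_{<t})$ is live. Note that $\sigma$ is a stopping time for her. If the game is still on after round $\sigma$, she plays an optimal strategy for the remaining $N-\sigma$ rounds, ignoring the earlier values. A record of the whole sequence is also a record of the suffix, so this earns at least $d_{N-\sigma}$ in expectation. By Lemma 9,

$$cN+1+\ln N\ge\mathbb E[L_\sigma+c(N-\sigma)]-1-2\epsilon N.$$

Since $\mathbb E[N-\sigma]\le\rho N$, we get $\mathbb E[L]\le cN+(1-c)\rho N+2+\ln N+2\epsilon N$.

**I.i.d. buyers, rule audit.** Let $P=\mathbb E[\mathrm{Eq}]\ge1-\rho$. We always have $G_t+\sum_{j<t}G_j\mathbb 1\{X_j\text{ is a record}\}\le1$. With Lemma 13 this gives

$$p_t+\sum_{j<t}p_j/j\le P+O(\epsilon). \tag{6}$$

Up to scaling, these are the constraints of the secretary linear program of [BJS14]. Put $\lambda_t=(1+\ln(t/N))^+$. Comparing sums with integrals gives $\sum_{t>j}\lambda_t\ge j\ln(N/j)$ and $\sum_t\lambda_t\le N/e+1$. The first bound implies $\lambda_j+\frac1j\sum_{t>j}\lambda_t\ge1$.

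Summing (6) with weights $\lambda_t$ now yields $\sum_tp_t\le(N/e+1)(P+O(\epsilon))$. Therefore

$$\frac{\mathbb E[L]}N\le\frac1N\sum_tp_t+(1-P)+2\epsilon\le\frac1e+\Big(1-\frac1e\Big)\rho+\frac1N+O(\epsilon).\qquad\square$$

## 5 Replicable Record Pricing

In this section we prove Theorem 5. We break ties among buyers and samples with independent uniform tags from the seed. Each tagged value then has a uniform quantile $U$, and the value is a nondecreasing function of $U$.

### 5.1 Algorithm

Let $J=\lceil12/\epsilon\rceil$, $\delta=\min\{\epsilon,\rho\}/2$ and $n=\lceil16J^3/\delta^2\rceil$. The *checkpoints* are the rounds $\lfloor jN/J\rfloor$ for $j\in[J-1]$.

The seller starts by quoting $\infty$. After a checkpoint round $i$, she computes the fraction $\hat p$ of her $nN$ samples that beat the best buyer so far. She *opens* the sale at the first checkpoint where

$$\hat p\le\bar p_i:=1-e^{-b/(N-i)}.$$

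From then on she quotes the value of that best buyer, with tie bits given by the tags.

### 5.2 Analysis

The *ideal rule* uses the true probability $p=1-\max_{t\le i}U_t$ in place of $\hat p$. It does not depend on the samples. We compare it with a rule in continuous time.

Take a unit-rate Poisson process on $[0,1]\times[0,\infty)$, and call the coordinates *time* and *level*. Let buyer $t$ have the lowest level $\ell_t$ among the points with time in $((t-1)/N,t/N]$. The variables $U_t=e^{-\ell_t/N}$ are i.i.d. uniform, and lower levels are better.

Let $u(x)$ be the lowest level up to time $x$. Define

$$T=\inf\{x:u(x)(1-x)\le b\},\qquad u=u(T),\qquad R=\frac{1-e^{-u(1-T)}}u.$$

The *continuous rule* selects the first point after time $T$ with level below $u$. Let $\Phi(w)$ be the probability that it selects a point of level at most $w$. The following lemma is proved in Appendix D.

**Lemma 14.** *We have $\mathbb E[R]=c$, $\mathbb E[u]\le b+1$, and $\Phi(w)\ge c(1-e^{-w})$ for all $w\ge0$.*

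*Proof of Theorem 5.*

**Replicability.** Fix a checkpoint $i$ and let $h=\lfloor nN\bar p_i\rfloor+1$. Since $N-i\ge N/J$, we have $h\le3nJ$. The empirical test is equivalent to $p\le Q$, where $Q$ is the $h$-th smallest of the numbers $1-U$ over all samples.

This order statistic has mean within $1/(nN)$ of $\bar p_i$ and variance at most $h/(nN)^2$. The variable $p$ is independent of $Q$ and has density at most $N$. So the empirical and ideal tests disagree with probability at most

$$N\,\mathbb E|Q-\bar p_i|\le(1+\sqrt h)/n\le4\sqrt{J/n}.$$

By a union bound, each run makes the quotes of the ideal rule with probability at least $1-\delta$. The audit fails with probability at most $2\delta\le\rho$.

**Competitive ratio.** The ideal test at $i$ says that $u(i/N)(1-i/N)\le b$. So the ideal rule opens at the first checkpoint time $\tilde T\ge T$, where $\tilde T=1$ if there is none. Note that $\tilde T-T\le2/J$.

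If the continuous rule selects a point after $\tilde T$, the ideal rule sells to the buyer whose time slot contains that point. This buyer's level is no larger. The probability that the continuous rule selects a point of level at most $w$ during $(T,\tilde T]$ is at most

$$\frac2J\,\mathbb E[\min\{u,w\}]\le\frac2J\min\{b+1,w\}\le\frac6J(1-e^{-w}).$$

So the ideal rule sells at level at most $w$ with probability at least $(c-6/J)(1-e^{-w})$.

Whether the algorithm deviates from the ideal rule is determined by the samples and the points up to time $\tilde T$. Given these, a later point of level at most $w$ exists with probability at most $1-e^{-w}$. Hence the algorithm sells at level at most $w$ with probability at least

$$(c-6/J-\delta)(1-e^{-w})\ge(c-\epsilon)(1-e^{-w}).$$

The best buyer has level at most $w$ with probability $1-e^{-w}$. Integrating over values proves the theorem. $\square$

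## 6 Conclusion

On unbounded domains, the cost of replicable pricing depends on what the auditor compares, and we determined it for rules, quotes and sales.

Three questions remain open. First, Theorem 4 needs $\log^*m$ to exceed the total number of samples, so it does not cover finite domains with very many buyers. Second, we do not know whether $c$ is attainable under the quote audit for non-identical buyers in random order. Third, our quote and sale audits replay buyers drawn from the model, and one could instead require agreement on every fixed sequence of values.

## References

- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [AMRP26] A. Azize, M. Molina, H. Richard, V. Perchet. Prophet inequalities under local differential privacy. arXiv:2606.21524, 2026.
- [BBE⁺25] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable online pricing. NeurIPS 2025.
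- [BGH⁺23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC 2023.
- [BJS14] N. Buchbinder, K. Jain, M. Singh. Secretary problems via linear programming. *Mathematics of Operations Research*, 2014.
- [CDF⁺20] J. Correa, P. Dütting, F. Fischer, K. Schewior, B. Ziliotto. Unknown i.i.d. prophets: Better bounds, streaming algorithms, and a new impossibility. arXiv:2007.06110, 2020.
- [CDFS19] J. Correa, P. Dütting, F. Fischer, K. Schewior. Prophet inequalities for i.i.d. random variables from an unknown distribution. EC 2019.
- [CFH⁺17] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, T. Vredeveld. Posted price mechanisms for a random stream of customers. EC 2017.
- [ER52] P. Erdős, R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society*, 1952.
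- [FHT92] T. Ferguson, J. Hardwick, M. Tamaki. Maximizing the duration of owning a relatively best object. *Contemporary Mathematics* 125, 1992.
- [Gne04] A. Gnedin. Best choice from the planar Poisson process. *Stochastic Processes and their Applications*, 2004.
- [HIY25] M. Hopkins, R. Impagliazzo, C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
- [HK82] T. Hill, R. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 1982.
- [HKP04] M. Hajiaghayi, R. Kleinberg, D. Parkes. Adaptive limited-supply online auctions. EC 2004.
- [ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
- [Ker86] R. Kertz. Stop rule and supremum expectations of i.i.d. random variables: A complete comparison by conjugate duality. *Journal of Multivariate Analysis*, 1986.
- [KS77] U. Krengel, L. Sucheston. Semiamarts and finite values. *Bulletin of the AMS*, 1977.
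- [RWW19] A. Rubinstein, J. Wang, S. M. Weinberg. Optimal single-choice prophet inequalities from samples. arXiv:1911.07945, 2019.
- [SC84] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 1984.
- [Zha26] G. Zhang. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.

## A Further related work

### A.1 Replicability

The closest work is [BBE⁺25], which introduced replicable pricing and obtains its lower bound through the connection to differential privacy in [BGH⁺23]. It separates heavy from light points to build hard instances, whereas Section 3 uses that separation in an algorithm. Lemma 5 uses the random thresholding and rounding of [ILPS22].

Comparing the behavior of two outputs, rather than the outputs themselves, has been studied for classifiers [HIY25, Zha26]. Our quote and sale audits are in that spirit. Lemma 10 follows the homogeneous-set construction of [ALMM19]. Lemma 13 plays the role of the second step in that paper, with a standard energy argument in place of privacy.

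### A.2 Prophet inequalities and optimal stopping

Without replicability, one sample per buyer gives ratio $1/2$, and $\mathrm{poly}(1/\epsilon)$ samples per buyer give $\Gamma-\epsilon$ for i.i.d. buyers [RWW19]. With $o(N)$ samples in total, $1/e$ is optimal by a Ramsey argument [CDFS19]; see also [CDF⁺20]. Theorem 1 shows that the rule audit restores this barrier for any finite number of samples. Prophet inequalities in which the buyers' reports are privatized are studied in [AMRP26].

Using an earlier bid as the price goes back to online auctions [HKP04]. The record game is a variant of the duration problem of [FHT92] in which the player may pause. The Poisson model of Section 5 is standard for such problems [Gne04].

## B Proofs in Section 3

*Proof of Lemma 4.* For general buyers take $a_t=1/2$, and let $\theta=(v,i)$ be the common threshold. The item is sold with probability $1-F(\theta)$, and each buyer is reached with probability at least $F(\theta)$. As in [SC84], the winner's expected rounded value is at least

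$$(1-F(\theta))\,v+F(\theta)\sum_t\mathbb E[(V_t-v)^+]\ge(1/2-\epsilon^2)W.$$

For i.i.d. buyers, take $q_t$ from Fact 2 and let $a_t$ be $(1-q_t)^N$ clipped to $[\epsilon,1-\epsilon]$. Then

$$(1-\epsilon)^2(1-q_t)^N\le F(\theta_t)\le\max\{\epsilon,(1-q_t)^N\}.$$

Write $Z_t$ as a nondecreasing function of a uniform $U_t$, so that buyer $t$ accepts when $U_t\ge F(\theta_t)^{1/N}$. For $x\in[\epsilon^{1/N},1]$, the winner has quantile at least $x$ with probability

$$\sum_t\prod_{j<t}F(\theta_j)^{1/N}\big(1-\max\{x,F(\theta_t)^{1/N}\}\big)\ge(1-\epsilon)^2\sum_t\prod_{j<t}(1-q_j)\big(1-\max\{x,1-q_t\}\big).$$

By Fact 2 applied to the values $\mathbb 1\{U_t\ge x\}$, the last sum is at least $\Gamma(1-x^N)$. By monotonicity, the probability is at least $(1-\epsilon)^3\Gamma(1-x^N)$ for every $x\in[0,1]$. Integrating over values finishes the proof. $\square$

*Proof of Lemma 5.* Rounding and tagging one sample from each buyer gives one sample of $Z$. We use a part of the seed that is independent of the buyers' tags. Let $\gamma=\delta\nu^2/80$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\gamma^{-2}\log(1/\delta))$ samples estimate the probability of every half-line within $\gamma$, except with probability $\delta/2$.

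Draw $\nu'$ uniformly from $[\nu/2,\nu]$. The anchors are the points of empirical mass at least $\nu'$. The function $\tilde F$ is the empirical version of $F$, rounded down to a uniformly shifted grid of step $\eta$.

Only points of true mass at least $\nu/4$ can become anchors, and there are at most $4/\nu$ of them. The probability that one of them has mass within $2\gamma$ of $\nu'$, or has $F$ within $\gamma$ of the grid, is at most

$$\frac4\nu\Big(\frac{8\gamma}\nu+\frac{2\gamma}\eta\Big)\le\frac\delta2.$$

Otherwise the anchors and $\tilde F$ are the same as if they were computed from the true distribution. This gives items 1 and 2.

Let $\theta_\infty$ be the largest sample $\theta$ for which $\{Z\ge\theta\}$ has empirical probability at least $3\delta$. By (3), $3\delta-\gamma\le\Pr[Z\ge\theta_\infty]\le3\delta+\gamma+\eta$. This gives item 3. $\square$

## C Proofs in Section 4

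*Proof of Lemma 9.* Let $m_t$ be the maximum of the first $t$ values, with $m_0=0$. Put $R_t=\sum_{j=0}^{N-t-1}m_t^j$, so that $R_0=1$ and $R_N=0$. Consider the potential equal to the score so far, plus $R_t$ if the game is still on.

If $A_{t+1}=1$, the player scores one point and survives with probability $m_t$, with the maximum unchanged. Since $1+m_t\sum_{j=0}^{N-t-2}m_t^j=R_t$, the potential has no drift.

If $A_{t+1}=0$, the identity $\mathbb E[m_{t+1}^{j-1}\mid m_t]=m_t^j+(1-m_t^j)/j$ shows that the drift is

$$\Delta_t=\sum_{j=1}^{N-t-1}\frac{1-m_t^j}j-1.$$

Hence $d_N\le1+\sum_{t=0}^{N-1}\mathbb E[\Delta_t^+]$, and $\Delta_0^+\le\ln N$.

The function $g(z)=(1-e^{-z})/z$ is decreasing. So for $t\ge1$ we have $\Delta_t\le\int_0^{(N-t)\ln(1/m_t)}g(z)\,dz-1$. The variable $\ln(1/m_t)$ is exponential with rate $t$, and $\int_0^bg=1$. Therefore

$$\mathbb E[\Delta_t^+]\le\psi(t/N),\qquad\text{where }\ \psi(x)=\int_b^\infty g(z)e^{-zx/(1-x)}\,dz.$$

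Since $\psi$ is decreasing, $\sum_{t=1}^{N-1}\psi(t/N)\le N\int_0^1\psi$.

Write $E_1(z)=\int_z^\infty e^{-y}y^{-1}dy$. Then $\int_0^1e^{-zx/(1-x)}dx=1-ze^zE_1(z)$, and

$$g(z)\big(1-ze^zE_1(z)\big)=-\frac d{dz}\Big[e^{-z}+(e^z-1-z)E_1(z)\Big].$$

The bracket vanishes at infinity, so $\int_0^1\psi=c$. This proves the upper bound.

For the lower bound use the Poisson model of Section 5.2. The index $i=\lceil NT\rceil$ is a stopping time for $U_1,\dots,U_N$. A player who is active in all rounds after $i$ has conditional expected score

$$\sum_{j=0}^{N-i-1}e^{-j\,u(i/N)/N}\ge N\int_0^{1-i/N}e^{-uy}\,dy\ge NR-1.$$

Lemma 14 gives $\mathbb E[R]=c$. $\square$

*Proof of Lemma 10.* Color each $k$-subset of the powers of two in $[m]$ as follows. For every $f_t$ and $g_t$, and every assignment of distinct positions in the subset to its arguments, record the function value rounded down to a multiple of $\eta$. This uses $Q\le(1+1/\eta)^{2Nk^k}$ colors.

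Let $h=M+\lceil2\log_2(1/\eta)\rceil+k$. Both $h$ and $Q$ are bounded by a tower of constant height in $k/\epsilon$. So Fact 3 gives a monochromatic $h$-subset once $\log^*m\ge k+\log^*(k/\epsilon)+O(1)$. Since $k\le4nN$, this follows from the hypothesis of Theorem 4.

Let $Y_0$ be the lowest $M$ elements of this subset. Let $y^*$ be the largest element below its top $k$ elements. Any tuple from $Y$ can be padded to a $k$-subset using the top elements. Tuples with the same order type then occupy the same positions, so their rounded function values agree. $\square$

*Proof of Lemma 13.* We first record an averaging bound. Let $B=2^{H+2}$ and $\phi:\mathbb Z_B\to\{0,1\}$. Let $\phi_h(a)$ be the average of $\phi$ on $(a,a+2^h]$. Then $\phi_{h+1}(a-2^h)$ is the mean of $\phi_h(a-2^h)$ and $\phi_h(a)$. For uniform $a\in\mathbb Z_B$ this gives

$$\mathbb E\big[(\phi_h(a-2^h)-\phi_h(a))^2\big]=4\big(\mathbb E[\phi_h^2]-\mathbb E[\phi_{h+1}^2]\big).$$

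The right sides sum over $h$ to at most $4\,\mathrm{Var}(\phi)\le1$. Now take $h$ uniform in $\{0,\dots,H-1\}$ and $a$ uniform in $\{2^H,\dots,B-2^H\}$. This range is at least half of $\mathbb Z_B$, so Cauchy–Schwarz gives

$$\mathbb E\,|\phi_h(a-2^h)-\phi_h(a)|\le2/\sqrt H\le2\eta. \tag{7}$$

Next consider two order types of $(S,S',x_{<t})$ that differ by swapping an entry $x_i$ with an adjacent sample. We claim that the values of $g_t(\cdot,y^*)$ on these two types differ by at most $4\eta$. Since $g_t$ is symmetric in $S$ and $S'$, we may assume that the sample belongs to $S$.

Place all other entries in $Y_0$, in the required order, so that the slot of the swapped pair contains elements $z_1<w_1<\dots<z_B<w_B$. Put the sample at $w_a$ and put $x_i$ at $z_{a'}$. One order type arises when $a'\le a$ and the other when $a'>a$. We can write

$$g_t=\mathbb E_r\big[e^r(a)\,\phi^r(a')\big],$$

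where $e^r(a)=\mathbb 1\{\pi_{S,r}=\pi_{S',r}\}$ and $\phi^r(a')=G_t(\pi_{S',r},x_{<t},y^*)$.

This is where equality of the whole rules is used. The first factor does not depend on $a'$, because it does not involve the history. The second does not depend on $a$, because it is computed from $S'$.

Average $a'$ over $(a-2^h,a]$ for the first type and over $(a,a+2^h]$ for the second. Then average over $a$ and $h$. Applying (7) to each $\phi^r$ shows that the two averages of $g_t$ differ by at most $2\eta$. By Lemma 10, each average is within $\eta$ of every value of $g_t$ on its order type. This proves the claim.

Any two interleavings of a given ordering of the samples with a given ordering of $x_{<t}$ are connected by at most $k^2$ such swaps. Hence, for fixed $S,S'$ and distinct entries, $g_t(S,S',x_{<t},y^*)$ is within $O(k^2\eta)$ of a function of the relative order of $x_{<t}$ alone.

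All draws are distinct except with probability $k^2/M=O(\eta)$. Conditioned on this and on $S,S'$, the event that $X_t$ is a record has probability $1/t$ and is independent of the relative order of $X_{<t}$. The lemma follows because $k^2\eta\le\epsilon/N$. $\square$

## D Proofs in Section 5

*Proof of Lemma 14.* Since $u(x)(1-x)$ is decreasing,

$$P(x):=\Pr[T>x]=e^{-bx/(1-x)}.$$

The pair $(T,u)$ arises in one of two ways.

- A point $(x,\ell)$ with $\ell\le b/(1-x)$ arrives and triggers $T=x$ and $u=\ell$. This case has density $P(x)\,dx\,d\ell$.
- No point arrives at $T$, so that $u=\ell>b$ and $T=1-b/\ell$. This requires a point of level $\ell$, and no lower point, before time $1-b/\ell$. This case has density $(1-b/\ell)e^{b-\ell}\,d\ell$.

Let $I_j=\int_0^1P(x)(1-x)^{j-2}dx=\int_0^\infty e^{-by}(1+y)^{-j}dy$. Then $I_1=e^bE_1(b)$, and integration by parts gives $I_2=1-bI_1$ and $I_3=(1-bI_2)/2$. Numerically,

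$$b\approx1.34502,\quad e^b\approx3.83825,\quad E_1(b)\approx0.12638,\quad c\approx0.44925,\quad I_3\approx0.26625.$$

Integrating over the two cases and using (2), we get

$$\mathbb E[R]=I_2+(e^b-1)\big((1+b)E_1(b)-e^{-b}\big)=c,$$

$$\mathbb E\big[e^{-u(1-T)}\big]=(1-e^{-b})I_1+e^{-b}I_2=c.$$

So the continuous rule selects a point with probability $1-c$.

If $u>\ell\ge b$, then no point of level at most $\ell$ arrives before time $1-b/\ell$. Hence

$$\Pr[u>\ell]\le e^{b-\ell}, \tag{8}$$

which gives $\mathbb E[u]\le b+1$.

Given $(T,u)$, the level of a selected point is uniform on $[0,u]$. Therefore $\Phi(w)=\mathbb E[R\min\{u,w\}]$. We bound this in two ranges.

**The range $w\le1.8$.** The point that attains $u$ arrives at some time $x\le T$, and $R\le1-T\le1-x$. Summing over all points that arrive by time $T$ gives

$$\mathbb E[R(w-u)^+]\le\int_0^1\int_0^wP(x)(1-x)(w-\ell)\,d\ell\,dx=I_3w^2/2.$$

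Thus $\Phi(w)\ge cw-I_3w^2/2$.

The function $(w-1+e^{-w})/w^2=\int_0^1(1-y)e^{-wy}dy$ is decreasing, and it exceeds $0.2979$ at $w=1.8$. Since $0.2979\,c>0.1337>I_3/2$, we obtain $\Phi(w)\ge c(1-e^{-w})$.

**The range $w\ge1.8$.** Let $\zeta$ be exponential with mean one. Using $u(1-T)\le b$, then (8), then Jensen's inequality, we get

$$1-c-\Phi(w)\le(1-e^{-b})\,\mathbb E[(1-w/u)^+]\le(e^b-1)e^{-w}\,\mathbb E\Big[\frac\zeta{w+\zeta}\Big]\le\frac{(e^b-1)e^{-w}}{w+1}.$$

Consequently

$$\Phi(w)-c(1-e^{-w})\ge1-2c-e^{-w}\Big(\frac{e^b-1}{w+1}-c\Big)\ge0.101-0.166\cdot0.565>0.\qquad\square$$
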